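\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in,a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\St}{\mathsf{St}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Lcal}{\mathcal{L}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The \L ojasiewicz Exponent of Quadratic Optimization on the Stiefel Manifold: Nearly Sharp Bounds and the Worst-Case Rate of Transport-Free SVRG}
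\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how large the \L ojasiewicz exponent of a quadratic function on the Stiefel manifold of $d\times r$ matrices can be. This exponent governs the local rate of Riemannian first-order methods. It is known to be $1/2$ for PCA and at most $3/4$ for $r=1$, whatever the dimension. Write the exponent as $1-1/\ell$ and let $m=r(r+1)/2$. We prove that the worst-case value of $\ell$ is $(2d/r)^{\Theta(r^2)}$ throughout the range $2\le r\le d$, and that for fixed $r$ it lies between constant multiples of $d^{m-1}$ and $d^m$. Thus a dimension-free exponent exists only for the sphere. The upper bound follows from a general principle: on a smooth algebraic variety, $\ell$ exceeds the algebraic degree of the problem by at most one, even at non-isolated stationary points. For $r\ge3$, the lower bound $(2d/r)^{\Omega(r^2)}$ is attained at a global minimizer of a least-squares problem with zero residual. We deduce corresponding upper and lower bounds on the local rate of the vector transport-free SVRG method, for every retraction.
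\end{abstract}

\section{Introduction}

Jiang, Ma, So and Zhang \cite{JMSZ} extended the stochastic variance reduced gradient (SVRG) method \cite{JZ} to manifolds in a way that needs no vector transport and allows any retraction. Their method, S-SVRG, has a local linear rate when a \L ojasiewicz inequality with exponent $1/2$ holds \cite[Theorem 3.11]{JMSZ}. Principal component analysis (PCA) satisfies this hypothesis. We ask what happens in the rest of the quadratic class to which PCA belongs:
\begin{equation}\label{prob}
\min_{X\in\R^{d\times r}} f(X)\coloneqq\frac1n\sum_{i=1}^n f_i(X),\quad\text{s.t.}\quad X\in\St_{d,r}\coloneqq\{X: X^\T X=I_r\},
\end{equation}
where each $f_i$ is a polynomial of degree at most two. This class also contains orthogonal least-squares regression and the weighted and unbalanced Procrustes problems.

By the theorem of \L ojasiewicz \cite{Loj}, for every stationary point $\bar X$ there are $\ell\ge2$ and $\alpha>0$ such that
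\begin{equation}\label{equ:L}
|f(X)-f(\bar X)|^{1-1/\ell}\le\alpha\|\grad f(X)\|\quad\text{for all feasible $X$ near $\bar X$}.
\end{equation}
We call the infimum of such $\ell$ the \emph{order} of $f$ at $\bar X$. Descent methods converge linearly if $\ell=2$. If $\ell>2$, their distance to the limit after $s$ iterations is $O(s^{-1/(\ell-2)})$ \cite{AB}. Let $\ell^*(d,r)$ be the supremum of the order over all instances of \eqref{prob} and all their stationary points. Throughout, $m=r(r+1)/2$ is the number of constraints, unless stated otherwise.

\subsection{Related works}

There are two kinds of estimates of the order. The first kind uses the structure of a particular problem. Liu, So and Wu \cite{LSW} prove that $\tr(X^\T AXB)$, with $A$ and $B$ symmetric, has order $2$ at every stationary point. This is the result on PCA used in \cite{JMSZ}. Gao, Liu, Chen and Yuan \cite{GLCY} prove that every quadratic on the sphere has order at most $4$, and report an example of Pong that attains this value. Neither bound depends on the dimension.

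The second kind applies to all polynomials. For a polynomial of degree $p$ on $\R^N$, D'Acunto and Kurdyka \cite{DK} bound the order by $p(3p-3)^{N-1}$. Gwo\'zdziewicz \cite{Gw} obtains $(p-1)^N+1$ at an isolated zero; see also \cite{Ko}. Applying \cite{DK} to the cubic Lagrangian of \eqref{prob} gives $\ell^*(d,r)\le3\cdot6^{dr+m-1}$. To our knowledge, existing results leave $\ell^*(d,2)$ anywhere between a constant and an exponential in $d$. Table \ref{table} compares these bounds with ours.

Several other works are related. Systems of $m$ quadrics in $N$ variables have complexity $N^{O(m)}$ in other respects \cite{GP}, and Nie and Ranestad \cite{NR} count the critical points of generic quadratic programs. Problem \eqref{prob} is NP-hard \cite{LLT}, even in the Procrustes case \cite{Shu}; these results concern global solvability and not local rates. Zhang \cite{Zh} proves convergence of the iterates of a Riemannian variance reduced method under the Kurdyka--\L ojasiewicz property.

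\begin{table}[htbp]
\centering
\caption{Worst-case order on $\St_{d,r}$. Order $\ell$ corresponds to exponent $1-1/\ell$.}\label{table}
\medskip
\begin{tabular}{llll}
\toprule
reference & objective & lower bound & upper bound\\
\midrule
\cite{LSW} & $\tr(X^\T AXB)$ & $2$ & $2$\\
\cite{GLCY} & quadratic, $r=1$ & $4$ & $4$\\
\cite{DK} & quadratic & --- & $3\cdot 6^{dr+m-1}$\\
this paper & quadratic, fixed $r\ge2$ & $\Omega(d^{m-1})$ & $O(d^m)$\\
this paper & quadratic, all $2\le r\le d$ & $(2d/r)^{\Omega(r^2)}$ & $(2d/r)^{O(r^2)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

(i) We prove that $\log\ell^*(d,r)=\Theta(r^2\log(2d/r))$ for all $2\le r\le d$. For fixed $r$ we determine $\ell^*(d,r)$ up to a factor $O(d)$. In particular, two columns are enough to destroy the dimension-free bound of \cite{GLCY}.
(ii) We bound the order of a polynomial on any smooth variety by a count of critical points. As a by-product, the bound $(p-1)^N+1$ of \cite{Gw} holds without the assumption of an isolated zero.
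(iii) We show that very large orders occur at global minimizers, even for positive semidefinite quadratic forms. We also show that adding a linear term to PCA can raise the order from $2$ to at least $2^{\lfloor r/5\rfloor+1}$.
(iv) We convert these results into upper and lower bounds on the local rate of S-SVRG.

\subsection{Organization}

Section \ref{sec:pre} collects two elementary tools. Section \ref{sec:main} states and proves the main theorem, and Section \ref{sec:ext} gives extensions. Section \ref{sec:svrg} treats S-SVRG. Section \ref{sec:con} lists the gaps that remain. Two proofs are deferred to the appendices.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathbb S_0^r$ for the space of symmetric $r\times r$ matrices of trace zero, which has dimension $m-1$. Submanifolds carry the Euclidean metric. On $\St_{d,r}$ this means that $\grad f(X)=\mathcal P_X\nabla f(X)$, where $\mathcal P_XG=G-X(X^\T G+G^\T X)/2$. The order is defined by \eqref{equ:L} on any submanifold, and it does not depend on the metric.

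If $X\in\St_{d,r}$ is a polar factor of $\tilde X\in\R^{d\times r}$, then $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$ gives
\begin{equation}\label{equ:polar}
\|X-\tilde X\|\le\|\tilde X^\T\tilde X-I_r\|.
\end{equation}

We denote the minimum value of $f$ by $f^*$ and the set of global minimizers by $\Scal$. The first tool is classical \cite{Loj}.

\begin{lemma}\label{lem:eb}
Let $f$ be smooth on a closed submanifold of a Euclidean space. If \eqref{equ:L} holds at $\bar X\in\Scal$, then $\dist(X,\Scal)\le\alpha\ell\,(f(X)-f^*)^{1/\ell}$ for all feasible $X$ near $\bar X$.
\end{lemma}

\begin{proof}
Along the flow $\dot X=-\grad f(X)$, inequality \eqref{equ:L} gives $-\frac{\mathrm d}{\mathrm dt}(f-f^*)^{1/\ell}\ge\|\dot X\|/(\alpha\ell)$. So a trajectory that starts at $X\notin\Scal$ close to $\bar X$ stays near $\bar X$ and has length at most $\alpha\ell(f(X)-f^*)^{1/\ell}$. Its limit is stationary, and lies in $\Scal$ by \eqref{equ:L}.
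\end{proof}

\begin{definition}[Valley]
A valley of order $\ell$ is a continuous feasible arc $X(t)$, defined for small $t\ge0$, such that $X(0)\in\Scal$, $f(X(t))-f^*=O(t^\ell)$, and $\dist(X(t),\Scal)\ge ct$ for some $c>0$.
\end{definition}

By Lemma \ref{lem:eb}, a valley of order $\ell$ forces the order of $f$ at $X(0)$ to be at least $\ell$. The second tool places $m-1$ arbitrary quadratic forms inside the constraint $X^\T X=I_r$.

\begin{lemma}\label{lem:gram}
Let $Q\colon\R^\nu\to\mathbb S_0^r$ be given by $Q(x)_{ij}=x^\T Q_{ij}x$, where $Q_{ij}=Q_{ji}$ are symmetric. Let $\kappa>0$ be at least the spectral norm of the block matrix $\mathbf Q=(Q_{ij})$. If $d\ge r\nu$, then there is a linear map $Y\colon\R^\nu\to\R^{d\times r}$ with
\[
Y(x)^\T Y(x)=Q(x)+\kappa\|x\|^2I_r,\qquad\text{and hence}\qquad\|Y(x)\|^2=\kappa r\|x\|^2 .
\]
\end{lemma}

\begin{proof}
Factor $\mathbf Q+\kappa I=F^\T F$ with $F=[F_1,\dots,F_r]$ and $F_i\in\R^{d\times\nu}$. Put $Y(x)=[F_1x,\dots,F_rx]$.
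\end{proof}

\section{The \L ojasiewicz order of problem (\ref{prob})}\label{sec:main}

In this section we prove the following result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $2\le r\le d$,
\begin{gather}
2\Big\lfloor\frac{d}{4r^3}\Big\rfloor^{m-1}\le\ell^*(d,r)\le2^m\binom{dr}{m}+1,\label{equ:main1}\\
(2d/r)^{cr^2}\le\ell^*(d,r)\le(2d/r)^{3r^2}.\label{equ:main2}
\end{gather}
If $r\ge3$, then some positive semidefinite quadratic form with $f^*=0$ has order at least $(2d/r)^{cr^2}$ at a global minimizer.
\end{theorem}

\subsection{The upper bound}

The idea is that a stationary point of large order splits into many complex critical points under a suitable quadratic perturbation.

\begin{theorem}\label{thm:degree}
Let $V\subset\C^N$ be a smooth, locally closed algebraic variety, let $f$ be a polynomial, and let $\Delta\ge1$ be an integer. Suppose that $f-h$ has at most $\Delta$ isolated critical points on $V$ for every polynomial $h$ of degree at most two. Then every $\bar x\in V$ has a neighborhood in $V$ on which
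\[
|f(x)-f(\bar x)|^{\Delta/(\Delta+1)}\le\alpha\,\|\mathrm d(f|_V)(x)\|\quad\text{for some $\alpha>0$}.
\]
\end{theorem}

At an isolated complex critical point, this follows from Teissier's theory of polar curves \cite{Te}. Stationary points of \eqref{prob} need not be isolated, and for PCA with $r\ge2$ they never are. The proof in Appendix \ref{app:degree} covers this case. It uses the normalized blow-up as in \cite{LT}, and bounds the multiplicities of the exceptional divisors by a B\'ezout number, in the spirit of Ein and Lazarsfeld \cite{EL}.

\begin{corollary}\label{cor:upper}
Let $q_1,\dots,q_m$ be real polynomials of degree at most two on $\R^N$, for any $m\ge0$. Let $\Mcal$ be the set of their common zeros at which their gradients are linearly independent. If $f$ is a real polynomial of degree at most $p$, with $p\ge2$, then \eqref{equ:L} holds at every stationary point of $f$ on $\Mcal$ with
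\[
\ell=2^m\binom Nm(p-1)^{N-m}+1 .
\]
\end{corollary}

\begin{proof}
Define $V\subset\C^N$ by the same conditions as $\Mcal$. The multipliers at a critical point on $V$ are unique and depend continuously on the point. So the isolated critical points of $f-h$ on $V$ give distinct isolated solutions $(x,\lambda)\in\C^N\times\C^m$ of
\[
\nabla(f-h)(x)=\sum_{i=1}^m\lambda_i\nabla q_i(x),\qquad q_1(x)=\dots=q_m(x)=0 .
\]
We use the two-homogeneous B\'ezout theorem \cite{MS}. It states that if the $i$th equation of a square system has degree at most $a_i$ in $x$ and $b_i$ in $\lambda$, then the number of isolated solutions is at most the coefficient of $\xi^N\zeta^m$ in $\prod_i(a_i\xi+b_i\zeta)$. Here the product is $((p-1)\xi+\zeta)^N(2\xi)^m$, and the coefficient is $\ell-1$. Apply Theorem \ref{thm:degree}, noting that $\|\mathrm d(f|_V)(x)\|=\|\grad f(x)\|$ at real points.
\end{proof}

For $p=2$, the number $\ell-1$ is the algebraic degree computed in \cite{NR}. Taking $\Mcal=\St_{d,r}$ gives the upper bound in \eqref{equ:main1}.

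\subsection{A lower bound at stationary points}

For integers $k\ge1$ and $D\ge2$, consider the classical example (see \cite{Ko})
\begin{equation}\label{equ:P}
P(s)=\sum_{i=1}^{k-1}(s_{i+1}-s_i^D)^2+s_k^{2D},\qquad s\in\R^k .
\end{equation}
Its only zero is the origin, and $s_i=t^{D^{i-1}}$ is a valley of order $2D^k$. We construct a quadratic problem whose Lagrangian dual function, on a hypersurface of multipliers, is $P$. The construction starts from a state-space realization, a standard device of systems theory (see, e.g., \cite{HMV}).

\begin{proposition}\label{prop:stat}
Let $r\ge2$, $D\ge2$ and $d\ge4r^3D$. Some quadratic on $\St_{d,r}$ has a stationary point of order at least $2D^{m-1}$.
\end{proposition}

\begin{proof}
Put $k=m-1$. Fix an orthonormal basis of $\mathbb S_0^r$, and use it to identify $s\in\R^k$ with $S\in\mathbb S_0^r$. For small $s$, let $\Lambda=(I+S)^{-1}S$. We proceed in three steps.

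\emph{Step 1: a realization of $P$.} Let the vector $v$ consist of scalars $v_{ij}$, for $1\le i\le k$ and $1\le j\le 2D-1$, and a matrix $V\in\R^{r\times r}$. Its dimension is $\nu_0=k(2D-1)+r^2$. The equations
\[
v_{i1}=s_i,\qquad v_{i,j+1}=s_iv_{ij},\qquad V=S-SV
\]
have the form $v=b(s)+M(s)v$, where $b$ and $M$ are linear in $s$. For small $s$, their solution $v(s)$ is $v_{ij}=s_i^j$ and $V=\Lambda$. Define $a(s)$, also linear in $s$, by
\[
\langle a(s),v\rangle=\sum_{i=1}^{k-1}s_{i+1}(v_{i+1,1}-2v_{iD})+\sum_{i=1}^ks_iv_{i,2D-1}+\tr(SV),
\]
and put
\[
\Phi(v,w,s)=\langle a(s),v\rangle+\langle w,\,b(s)+M(s)v-v\rangle .
\]
Then $\Phi(\cdot,\cdot,s)$ is stationary at $v(s)$ and $w(s)=(I-M(s)^\T)^{-1}a(s)$. Both vectors vanish at $s=0$. Since $\Lambda=S-S\Lambda$ and $\tr S=0$, we have
\begin{equation}\label{equ:value}
\Phi(v(s),w(s),s)=P(s)+\tr(S\Lambda)=P(s)-\tr\Lambda .
\end{equation}
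As $\Phi$ is affine in $s$, we can write $\Phi=-\langle w,v\rangle-\langle S,Q(v,w)\rangle$. Here $Q=Q_1+Q_2$ takes values in $\mathbb S_0^r$, with $Q_1$ linear and $Q_2$ homogeneous quadratic.

\emph{Step 2: the objective.} Apply Lemma \ref{lem:gram} to the map
\[
(x_0,z,v,w)\mapsto\eta^{-1}x_0Q_1(v,w)+Q_2(v,w),\qquad x_0,z\in\R .
\]
This is possible because $k\le r^2-2$ gives $r(2\nu_0+2)\le4r^3D\le d$. For $0<\eta\le1$ we may take $\kappa=C/\eta$, with $C$ independent of $\eta$. Fix $\eta$ so small that $\kappa\ge1$ and $\kappa\eta^2<1$. Setting $x_0=\eta$ gives an affine map $Y(z,v,w)$ with
\begin{equation}\label{equ:YY}
Y^\T Y=Q(v,w)+\kappa\big(\eta^2+z^2+\|v\|^2+\|w\|^2\big)I_r .
\end{equation}
In particular, $\Phi=-\langle w,v\rangle-\langle S,Y^\T Y\rangle$ for every $z$. Define
\begin{equation}\label{equ:envelope}
f(X)=\min_{z,v,w}\big\{-\langle w,v\rangle+\|X-Y(z,v,w)\|^2\big\}.
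\end{equation}
The expression in braces is strongly convex in $(z,v,w)$ because $\kappa\ge1$. Hence $f$ is a quadratic polynomial on $\R^{d\times r}$.

\emph{Step 3: comparison of $f$ with $P$.} Differentiate \eqref{equ:value}, using the stationarity of $\Phi$ and $\mathrm d\tr\Lambda=\langle(I+S)^{-2},\mathrm dS\rangle$. We find that $\nabla P(s)$ is the traceless part of $(I+S)^{-2}-Q(v(s),w(s))$. By \eqref{equ:YY} and $\kappa\eta^2<1$, there is a continuous $z(s)>0$ for which $Y=Y(z(s),v(s),w(s))$ satisfies $\tr(Y^\T Y)=\tr(I+S)^{-2}$. Then
\begin{equation}\label{equ:residual}
(I+S)^{-2}-Y^\T Y=\nabla P(s).
\end{equation}

Put $\tilde X=Y(I+S)$. For $X=\tilde X$, the differential of the expression in \eqref{equ:envelope} at $(z(s),v(s),w(s))$ is
\[
-\mathrm d\langle w,v\rangle-2\langle YS,\mathrm dY\rangle=\mathrm d\big(-\langle w,v\rangle-\langle S,Y^\T Y\rangle\big)=0 .
\]
So this point is the minimizer. It follows that $f(\tilde X)=-\langle w,v\rangle+\langle S^2,Y^\T Y\rangle$ and $\nabla f(\tilde X)=2YS=2\tilde X\Lambda$. The Lagrangian $\Psi(X)=f(X)-\langle\Lambda,X^\T X-I_r\rangle$ therefore satisfies $\nabla\Psi(\tilde X)=0$. By \eqref{equ:value}, it also satisfies
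\[
\Psi(\tilde X)=-\langle w,v\rangle+\langle S^2,Y^\T Y\rangle-\langle S+S^2,Y^\T Y\rangle+\tr\Lambda=P(s).
\]

Let $X(s)$ be the polar factor of $\tilde X$, which is continuous in $s$. By \eqref{equ:polar} and \eqref{equ:residual}, $\|X(s)-\tilde X\|=O(\|\nabla P(s)\|)$. Since $\Psi=f$ on $\St_{d,r}$ and the Hessian of $\Psi$ is bounded for small $s$,
\begin{equation}\label{equ:transfer}
f(X(s))=P(s)+O(\|\nabla P(s)\|^2),\qquad\|\grad f(X(s))\|=O(\|\nabla P(s)\|).
\end{equation}
Thus $X(0)$ is stationary and $f(X(0))=0$. Suppose that \eqref{equ:L} holds at $X(0)$. Since $1-1/\ell\ge1/2$, \eqref{equ:transfer} gives $P(s)^{1-1/\ell}=O(\|\nabla P(s)\|)$ near the origin. The valley of $P$ then forces $\ell\ge2D^k$.
\end{proof}

\subsection{Lower bounds at global minimizers}

The stationary point just constructed need not be a minimizer, so an algorithm might avoid it. We now consider
\begin{equation}\label{equ:ls}
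f(X)=\dist(X,\Acal)^2,\qquad\text{$\Acal\subset\R^{d\times r}$ a linear subspace that meets $\St_{d,r}$}.
\end{equation}
Such an $f$ is a sum of squares of linear forms, with $f^*=0$ and $\Scal=\Acal\cap\St_{d,r}$. Both constructions below use the equality case of the Cauchy--Schwarz inequality. It allows a few quadratic equations to enforce many multiplications.

\begin{proposition}\label{prop:min1}
Let $r\ge3$, $D\ge2$ and $d\ge r^5D$. Some function of the form \eqref{equ:ls} has a valley of order $2D^{m-3}$.
\end{proposition}

\begin{proof}
Put $k=m-3$. Let $x=(z,u,a,b^1,\dots,b^k)$, where $z\in\R$, $u\in\R^k$, and $a,b^1,\dots,b^k$ are arrays indexed by $1\le i\le k$ and $0\le j<D$. There are $(k+1)(kD+1)\le r^4D$ variables. Let $Q(x)\in\mathbb S_0^r$ have as its coordinates the $m-1$ forms
\[
\|a\|^2-z^2,\qquad\langle a,b^i\rangle-zu_i\quad(1\le i\le k),\qquad\sum_{i=1}^k\|b^i\|^2-\|u\|^2 .
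\]
Let $Y$ and $\kappa$ be given by Lemma \ref{lem:gram}. Then $Y(x)\in\St_{d,r}$ if and only if $Q(x)=0$ and $\kappa\|x\|^2=1$. Let $\Acal$ be the image under $Y$ of the subspace defined by
\begin{gather}
a_{i0}=a_{10},\qquad a_{i,j+1}=b^i_{ij}\quad(j<D-1),\qquad a_{i+1,1}=b^i_{i,D-1}\quad(i<k),\label{equ:lin1}\\
b^k_{k,D-1}=0.\label{equ:lin2}
\end{gather}

Suppose that $Y(x)\in\Scal$ and $z\ne0$, and put $s=u/z$. From $Q(x)=0$ we get
\[
\sum_i\|b^i-s_ia\|^2=\|u\|^2-2z\langle s,u\rangle+z^2\|s\|^2=0 .
\]
So $b^i=s_ia$. By \eqref{equ:lin1}, $a_{ij}=a_{10}s_i^j$, and $a_{10}\ne0$ because $\|a\|=|z|$. The remaining equations give $s_{i+1}=s_i^D$ and $s_k^D=0$. Hence $u=0$.

Now take $s_i=t^{D^{i-1}}$, $a_{ij}=s_i^j$, $b^i=s_ia$, $z=\|a\|$ and $u=zs$. Rescale this vector to obtain $x(t)$ with $\kappa\|x(t)\|^2=1$. Then $X(t)=Y(x(t))$ is feasible and \eqref{equ:lin1} holds, while \eqref{equ:lin2} is violated by $O(t^{D^k})$. So $f(X(t))=O(t^{2D^k})$. Every minimizer near $X(0)$ has $z\ne0$ and thus $u_1=0$, whereas $u_1\ge ct$ along the arc. Since $Y$ is a multiple of an isometry, $X(t)$ is a valley.
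\end{proof}

Lemma \ref{lem:gram} uses too many rows when $d/r$ is moderate. In that range we must extract about $k^2$ useful scalar products from one product of matrices of size $O(k)$. We use an antidiagonal arrangement like the one in Strassen's degeneration of matrix multiplication \cite{Str}. The variables are ordered so that the unwanted products are negligible.

Number the pairs $(i,j)\in\{1,\dots,k\}^2$ as $e=1,\dots,k^2$ in such a way that $i+2j$ is nondecreasing. For $T\in\R^{k\times k}$, define
\begin{equation}\label{equ:F}
F^{(1)}(T)=T,\qquad F^{(p+1)}_{ij}(T)=\sum_{a=1}^kF^{(p)}_{a,\,i+j-a}(T)\,T_{aj},
\end{equation}
where entries with an index out of range are zero.

\begin{lemma}\label{lem:tower}
Let $D\ge2$, and consider the equations
\begin{equation}\label{equ:tower}
F^{(D)}_e(T)=T_{e+1},\qquad1\le e<k^2 .
\end{equation}
Their only solution with $F^{(D)}_{k^2}(T)=0$ is $T=0$. They also have an analytic arc of solutions $T(t)$ with $T(0)=0$, $T_1(t)=t$ and $F^{(D)}_{k^2}(T(t))=O(t^{D^{k^2}})$.
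\end{lemma}

\begin{proof}
Let $\mathcal I_e$ be the ideal generated by the variables $T_{e'}$ with $e'>e$. We show by induction on $p$ that
\begin{equation}\label{equ:ideal}
F_e^{(p)}-T_e^p\in\mathcal I_e\quad\text{for all $e$}.
\end{equation}
Let $e$ correspond to $(i,j)$. The term $a=i$ in \eqref{equ:F} is $F^{(p)}_eT_e$. If $a>i$, then $(a,j)$ comes after $(i,j)$, so $T_{aj}\in\mathcal I_e$. If $a<i$, then $(a,i+j-a)$ is out of range or comes after $(i,j)$, so the first factor lies in $\mathcal I_e$ by the induction hypothesis. This proves \eqref{equ:ideal}. The first assertion follows by descending induction on $e$.

Each $F^{(D)}_e$ is homogeneous of degree $D\ge2$. By the implicit function theorem, \eqref{equ:tower} determines $T_2,\dots,T_{k^2}$ near zero as analytic functions of $T_1=t$. Put $M_e=\max_{e'\ge e}|T_{e'}(t)|$, so that $M_1=O(t)$. By \eqref{equ:ideal} and homogeneity,
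\[
|T_{e'+1}|\le|T_{e'}|^D+O(t)M_{e'+1}\le M_e^D+O(t)M_{e+1},\qquad e\le e'<k^2 .
\]
Hence $M_{e+1}\le2M_e^D$ for small $t$. Iterating gives $F^{(D)}_{k^2}=T_{k^2}^D=O(t^{D^{k^2}})$.
\end{proof}

\begin{proposition}\label{prop:min2}
Let $k\ge1$, $D\ge2$, $4k\le r\le d$ and $d\ge2k(D+2)$. Some function of the form \eqref{equ:ls} has a valley of order $2D^{k^2}$.
\end{proposition}

\begin{proof}
Let $\Acal$ consist of the matrices whose first $4k$ columns, apart from zero rows at the bottom, are
\begin{equation}\label{equ:block}
\begin{bmatrix}Y&Y\\R&-R\\Z&0\\0&Z\end{bmatrix},\qquad
Y=\begin{bmatrix}zI_k&W^{(1)}\\A&B\end{bmatrix},
\end{equation}
with $z\in\R$, $R\in\R^{k\times2k}$ and $Z\in\R^{2k\times2k}$. The matrices $A$ and $B$ have $k$ columns. Their rows are indexed by the pairs $(p,l)$ with $1\le p<D$ and $2\le l\le2k$. They are tied to matrices $W^{(1)},\dots,W^{(D)}\in\R^{k\times k}$ by
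\[
A_{(p,l),i}=W^{(p)}_{i,\,l-i},\qquad B_{(p,i+j),j}=W^{(p+1)}_{ij}\quad(1\le i,j\le k).
\]
An entry of $A$ is zero if $l-i$ is out of range, and the entries of $B$ not listed are free. We also impose
\begin{equation}\label{equ:lin3}
W^{(D)}_e=W^{(1)}_{e+1}\quad(e<k^2),\qquad W^{(D)}_{k^2}=0 .
\end{equation}
All these conditions are linear. The matrix in \eqref{equ:block} has $6k+(D-1)(2k-1)\le d$ rows.

Suppose that $X\in\Scal$ and $z\neq0$. Orthogonality of the two column blocks gives $Y^\T Y=R^\T R$, so $Y$ has rank at most $k$. Hence $B=AT$ with $T=W^{(1)}/z$. Comparing entries with \eqref{equ:F}, we get $W^{(p)}=zF^{(p)}(T)$ for all $p$. By \eqref{equ:lin3} and Lemma \ref{lem:tower}, $W^{(1)}=0$.

Now let $T=T(t)$ be the arc of Lemma \ref{lem:tower}. Take $z=1/2$, $W^{(p)}=zF^{(p)}(T)$, $B=AT$ and
\[
R=(z^2I_k+A^\T A)^{1/2}\,[I_k,\;T],\qquad Z=(I_{2k}-2Y^\T Y)^{1/2}.
\]
These matrices are defined for small $t$, and they make the columns of \eqref{equ:block} orthonormal. Complete these columns continuously to $X(t)\in\St_{d,r}$. Only the last equation in \eqref{equ:lin3} is violated, so $f(X(t))=O(t^{2D^{k^2}})$. The entry $W^{(1)}_1$ equals $t/2$ along the arc and vanishes at every minimizer near $X(0)$. Hence $X(t)$ is a valley.
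\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Corollary \ref{cor:upper} and Proposition \ref{prop:stat} give \eqref{equ:main1}. Its lower bound is trivial when $d<8r^3$, because every order is at least $2$. The upper bound in \eqref{equ:main2} follows from
\[
2^m\binom{dr}m+1\le\Big(\frac{4ed}{r+1}\Big)^m+1\le(2d/r)^{4m},\qquad 4m\le3r^2 .
\]

For the lower bound, first let $r\ge10$. Apply Proposition \ref{prop:min2} with $k=\lfloor r/10\rfloor$ and $D=\lfloor d/(2k)\rfloor-2\ge5d/r-3\ge2d/r$. This gives a valley of order at least $2(2d/r)^{\lfloor r/10\rfloor^2}$.

If $3\le r\le9$ and $d$ is large, Proposition \ref{prop:min1} gives a valley of order at least $d$. If $r=2$ and $d$ is large, Proposition \ref{prop:stat} gives a stationary point of order at least $d$. Only finitely many pairs $(d,r)$ remain, and for these the trivial bound $2$ suffices once $c$ is small enough.
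\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Other quadratic constraints}

With $m=0$, Corollary \ref{cor:upper} says that every real polynomial of degree $p\ge2$ on $\R^N$ has order at most $(p-1)^N+1$ at every stationary point. This improves on \cite{DK} and removes the isolation assumption of \cite{Gw}.

For quadratic objectives and any fixed number of quadratic constraints, the bound $O(N^m)$ of Corollary \ref{cor:upper} is sharp up to a constant factor.

\begin{proposition}
Let $m\ge1$, $D\ge2$ and $N\ge4mD$. In the setting of Corollary \ref{cor:upper} with $p=2$, there is an instance with a stationary point of order at least $2D^m$.
\end{proposition}

\begin{proof}
In Step 1 of the proof of Proposition \ref{prop:stat}, take $k=m$ and omit $V$ and the term $\tr(SV)$. Then $\Phi=-\langle w,v\rangle-\langle s,Q(v,w)\rangle$ has stationary value $P(s)$, and $Q(v(s),w(s))=-\nabla P(s)$. Consider the objective $-\langle w,v\rangle$ with the constraints $Q(v,w)=0$, which involve at most $4mD$ variables. The constraint gradients are independent at the origin because $b$ is injective. So there is a feasible point within $O(\|\nabla P(s)\|)$ of $(v(s),w(s))$. This point satisfies \eqref{equ:transfer}, and we conclude as before.
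\end{proof}

\subsection{PCA with a linear term}

The forms \eqref{equ:ls} couple the columns of $X$ in an arbitrary way. The next result shows that large orders also occur when the quadratic part is that of PCA. Its proof is in Appendix \ref{app:pca}.

\begin{theorem}\label{thm:pca}
Let $d>r\ge5$. There are $A\succeq0$ and $C\in\R^{d\times r}$ such that $f(X)=-\tr(X^\T AX)-\langle C,X\rangle$ has a valley of order $2^{\lfloor r/5\rfloor+1}$ on $\St_{d,r}$.
\end{theorem}

\section{The local convergence rate of S-SVRG}\label{sec:svrg}

Fix a smooth retraction $\mathcal R$ on the tangent bundle of $\St_{d,r}$, an epoch length $K$, a batch size $|\mathsf B|$ and a step size $\tau>0$. Epoch $s$ of S-SVRG \cite{JMSZ} starts from $X^{s,0}=X^s$. For $k=0,\dots,K-1$, it draws a batch $\mathsf B$ uniformly with replacement and sets
\begin{align*}
G^{s,k}&=\nabla f(X^s)+\frac1{|\mathsf B|}\sum_{i\in\mathsf B}\big(\nabla f_i(X^{s,k})-\nabla f_i(X^s)\big),\\
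X^{s,k+1}&=\mathcal R\big(X^{s,k},-\tau\mathcal P_{X^{s,k}}G^{s,k}\big).
\end{align*}
The epoch ends with $X^{s+1}=X^{s,K}$. We allow any parameters for which there is a $\gamma>0$ with
\begin{equation}\label{equ:descent}
\E[f(X^{s+1})\mid X^s]\le f(X^s)-\gamma\|\grad f(X^s)\|^2 .
\end{equation}

This is the decrease property of \cite[Lemma 3.5]{JMSZ}. For completeness we give a sufficient condition. Let $L$ be a common Lipschitz constant of the $\nabla f_i$. By compactness \cite{BAC}, there are $L_1$ and $\hat L$ such that every tangent vector $E$ at $X$ satisfies
\[
\|\mathcal R(X,E)-X\|\le L_1\|E\|,\qquad f(\mathcal R(X,E))\le f(X)+\langle\grad f(X),E\rangle+\tfrac{\hat L}2\|E\|^2 .
\]

\begin{lemma}
If $\hat L\tau\le1/2$ and $(\tau KLL_1)^2\le|\mathsf B|/2$, then \eqref{equ:descent} holds with $\gamma=\tau/2$.
\end{lemma}

\begin{proof}
Condition on $X^s$. Put $g=\sum_k\E\|\grad f(X^{s,k})\|^2$ and $h=\sum_k\E\|\mathcal P_{X^{s,k}}G^{s,k}\|^2$. The projected estimator is unbiased, and its mean squared error is at most
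\[
\frac{L^2}{|\mathsf B|}\E\|X^{s,k}-X^s\|^2\le\frac{L^2L_1^2\tau^2K}{|\mathsf B|}\,h .
\]
Summing over $k$ gives $h\le g+h/2$. Hence $\E f(X^{s+1})\le f(X^s)-\tau g+\hat L\tau^2h/2\le f(X^s)-\tau g/2$.
\end{proof}

\begin{theorem}\label{thm:svrg}
Consider S-SVRG for problem \eqref{prob}, assume \eqref{equ:descent}, and let $0<\delta<1$.

\noindent{\rm(a)} Let $\ell=2^m\binom{dr}m+1$. There are a neighborhood $\mathcal U$ of $\Scal$ and a constant $C$ such that, for all $X^0\in\mathcal U$ and $s\ge1$,
\[
\Prob\big(\dist(X^s,\Scal)\le Cs^{-1/(\ell-2)}\big)\ge1-\delta .
\]

\noindent{\rm(b)} Suppose that $f$ has a valley of order $\ell>2$. There is a $c>0$ such that, for every neighborhood $\mathcal U$ of $\Scal$ and every sufficiently large $s$, some $X^0\in\mathcal U$ gives
\[
\Prob\big(\dist(X^s,\Scal)\ge cs^{-1/(\ell-2)}\big)\ge1-\delta .
\]
The constants depend on the instance, the algorithm parameters and $\delta$.
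\end{theorem}

\begin{proof}
Put $e_s=f(X^s)-f^*$. By \eqref{equ:descent}, this is a nonnegative supermartingale.

(a) By Corollary \ref{cor:upper}, Lemma \ref{lem:eb} and compactness, there are $\eta,\alpha>0$ such that \eqref{equ:L}, with $f(\bar X)=f^*$, and the error bound of Lemma \ref{lem:eb} hold on $\{f\le f^*+\eta\}$. Let $\mathcal U=\{f<f^*+\delta\eta/2\}$, and let $\mathcal E_s$ be the event that $e_0,\dots,e_s\le\eta$. The maximal inequality gives $\Prob(\mathcal E_s)\ge1-\delta/2$.

Put $u_s=\E[e_s\mathbf 1_{\mathcal E_s}]$ and $\beta=1-2/\ell$. From \eqref{equ:descent}, \eqref{equ:L} and Jensen's inequality,
\[
u_{s+1}\le u_s-\gamma\alpha^{-2}u_s^{1+\beta}.
\]
While $u_{s+1}>0$, convexity gives $u_{s+1}^{-\beta}\ge u_s^{-\beta}+\beta\gamma\alpha^{-2}$. So $u_s\le(\beta\gamma\alpha^{-2}s)^{-1/\beta}$. By Markov's inequality, with probability at least $1-\delta$ the event $\mathcal E_s$ occurs and $e_s\le2u_s/\delta$. Now apply the error bound, using $\beta\ell=\ell-2$.

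(b) The map $X\mapsto\mathcal P_X$ is Lipschitz and $\nabla f$ is bounded on $\St_{d,r}$. So for every batch,
\[
\|\mathcal P_{X^{s,k}}G^{s,k}\|\le\|\grad f(X^s)\|+C_0\|X^{s,k}-X^s\|.
\]
Induction on $k$ gives $\|X^{s+1}-X^s\|\le C_1\|\grad f(X^s)\|$. By the Cauchy--Schwarz inequality and \eqref{equ:descent},
\[
\E\|X^s-X^0\|^2\le sC_1^2\sum_{j<s}\E\|\grad f(X^j)\|^2\le sC_1^2e_0/\gamma .
\]
Start at the point $X^0=X(t)$ of the valley, where $e_0=O(t^\ell)$ and $\dist(X^0,\Scal)\ge c_0t$. Markov's inequality gives $\Prob(\|X^s-X^0\|\ge c_0t/2)\le C_2st^{\ell-2}$. Take $t=(\delta/(C_2s))^{1/(\ell-2)}$, so that $X(t)\in\mathcal U$ for large $s$.
\end{proof}

Combining Theorem \ref{thm:svrg} with Propositions \ref{prop:min1} and \ref{prop:min2} gives the worst-case rate.

\begin{corollary}
Let $\beta^*(d,r)$ be the supremum of the $\beta$ for which the guarantee of Theorem \ref{thm:svrg}(a), with rate $s^{-\beta}$, holds for every instance of \eqref{prob}. For every retraction, $\beta^*(d,r)=(2d/r)^{-\Theta(r^2)}$ uniformly over $10\le r\le d$. For fixed $r\ge3$ and large $d$, it lies between constant multiples of $d^{-m}$ and $d^{-(m-3)}$.
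\end{corollary}

\section{Conclusions}\label{sec:con}

We showed that the worst-case \L ojasiewicz exponent of a quadratic on $\St_{d,r}$ is $1-(2d/r)^{-\Theta(r^2)}$ for all $2\le r\le d$, and we derived the corresponding local rate of S-SVRG. The linear rate known for PCA therefore does not follow from the objective being quadratic, convex or homogeneous, nor from a zero residual. No choice of retraction restores it.

Three gaps remain. For fixed $r\ge2$, the bounds in \eqref{equ:main1} differ by a factor of order $d$. For $r=2$, we proved that the order is unbounded over stationary points, but not over minimizers. For PCA with a linear term, Theorem \ref{thm:pca} does not match our upper bound.

\appendix

\section{Proof of Theorem \ref{thm:degree}}\label{app:degree}

We may assume that $f(\bar x)=0$. The hypothesis passes to Zariski open subsets of $V$, and $f$ has finitely many critical values. So we may shrink $V$ around $\bar x$ until three conditions hold. First, $V$ is irreducible and affine, of dimension $\nu$. Second, some $\nu$ of the ambient coordinates, denoted by $y=(y_1,\dots,y_\nu)$, have independent differentials everywhere on $V$. Third, $f$ vanishes at all its critical points. We may also assume that $f$ is not constant.

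Write $\mathrm d(f|_V)=\sum_j\partial_jf\,\mathrm dy_j$, and let $\partial f=(\partial_1f,\dots,\partial_\nu f)$. Its entries are regular functions on $V$.

\emph{Step 1: the normalized blow-up.} Take the closure in $V\times\mathbb P^{\nu-1}$ of the graph of $x\mapsto[\partial f(x)]$ over the noncritical points. Let $\tilde V$ be its normalization and $\pi\colon\tilde V\to V$ the projection. Then $\pi$ is proper and surjective, and it is an isomorphism over the noncritical points. Over each standard chart of $\mathbb P^{\nu-1}$,
\[
\partial f\circ\pi=g\,\omega,
\]
where $g$ is a regular function and $\omega$ is a nowhere vanishing vector of regular functions. Normalization is a finite map, so $z\mapsto(\pi(z),[\omega(z)])$ has finite fibers.

Let $E$ be an irreducible component of $\{g=0\}$. Let $a$ and $b$ be the orders of vanishing of $g$ and $f\circ\pi$ along $E$. A normal variety is smooth in codimension one. So there are a smooth Zariski open set $U$ meeting $E$ and a regular function $u$ on $U$, with $\mathrm du\ne0$, such that $E\cap U=\{u=0\}$ and $g/u^a$ is a unit. Absorbing this unit into $\omega$, we have $\partial f\circ\pi=u^a\omega$ on $U$.

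\emph{Step 2: $b\ge a+1$.} Since $f$ vanishes at its critical points, $b\ge1$. So $\mathrm d(f\circ\pi)$ vanishes along $E$ to order exactly $b-1$. By the chain rule, it is divisible by $u^a$.

\emph{Step 3: $a\le\Delta$.} Write $y(z)$ for $y(\pi(z))$. Fix $z_0\in E\cap U$, and put $y^0=y(z_0)$ and $\omega^0=\omega(z_0)$. For a complex symmetric matrix $H$, let
\[
h=(\omega^0)^\T(y-y^0)+\tfrac12(y-y^0)^\T H(y-y^0).
\]
This is a quadratic polynomial on $\C^N$. Consider the $\nu$ equations
\begin{equation}\label{equ:curve}
\rho\,\omega(z)=\omega^0+H(y(z)-y^0),\qquad(z,\rho)\in U\times\C .
\end{equation}
The right-hand side is $\partial h(\pi(z))$, and $(z_0,1)$ is a solution.

We choose $H$ so that only finitely many solutions have $z\in E$. A solution with $y(z)=y^0$ has $[\omega(z)]=[\omega^0]$. There are finitely many of these, by Step 1 and because $y$ has finite fibers on $V$. If $y(z)\ne y^0$, then \eqref{equ:curve} imposes $\nu$ independent linear conditions on $H$. Since $E\times\C$ has dimension $\nu$, the triples $(z,\rho,H)$ that solve \eqref{equ:curve} with $z\in E$ and $y(z)\ne y^0$ form a variety of dimension at most that of the space of symmetric matrices. Its fiber over a general $H$ is finite. Fix such an $H$.

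Every component of the solution set of \eqref{equ:curve} has dimension at least one. A component through $(z_0,1)$ meets the hypersurface $\{u=0\}$ in a finite nonempty set. It is therefore a curve not contained in this hypersurface. So near $(z_0,1)$ the solution set consists of finitely many branches, and the function $u^a/\rho$ is nonconstant on each of them.

Parametrize one branch injectively by a disc centered at $(z_0,1)$. Then $u^a/\rho$ has a zero of order at least $a$ at the center. Hence it takes any sufficiently small value $t\ne0$ at $a$ or more distinct points of the branch. At each of these points,
\[
\partial f(\pi(z))=u^a\omega=t\rho\,\omega=t\,\partial h(\pi(z)),
\]
so $\pi(z)$ is a critical point of $f-th$.

These critical points are distinct, because $\pi$ is injective where $u\ne0$, and $\rho=u^a/t$ is determined by $z$. They are also isolated. Indeed, a nearby critical point of $f-th$ lifts to a nearby solution of \eqref{equ:curve} with $u^a/\rho=t$, and this function is nonconstant on every branch. The hypothesis now gives $a\le\Delta$.

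\emph{Step 4: conclusion.} By Steps 2 and 3, $\Delta b\ge\Delta(a+1)\ge(\Delta+1)a$ for every $E$. So on each chart the rational function $(f\circ\pi)^\Delta/g^{\Delta+1}$ has no pole in codimension one. By normality it is regular, and hence locally bounded. The preimage under $\pi$ of a compact neighborhood of $\bar x$ is compact. Therefore $|f|^\Delta\le C\|\partial f\|^{\Delta+1}$ near $\bar x$.\qed

\section{Proof of Theorem \ref{thm:pca}}\label{app:pca}

First let $d=r+1$, and put $k=\lfloor r/5\rfloor$. Every feasible $X$ satisfies $XX^\T=I-vv^\T$ for a unit vector $v=(v',v_{r+1})$, which is unique up to sign. Partition $\{1,\dots,r\}$ into sets $I_1,\dots,I_{2k}$ with $|I_{2i-1}|\ge2$ and $|I_{2i}|\ge3$. Put $w_j=\|v_{I_j}\|^2$. Let $\Sigma$ be the $r\times r$ diagonal matrix with entries $j$ on $I_j$, and let $C$ be $\Sigma$ with a zero row appended.

We have
\[
\langle C,X\rangle\le\tr(C^\T XX^\T C)^{1/2}=\tr(\Sigma^2-\Sigma v'v'^\T\Sigma)^{1/2},
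\]
with equality when $X^\T C\succeq0$. The identity $\sqrt\mu=\frac1\pi\int_0^\infty\log(1+\mu/\xi^2)\,\mathrm d\xi$ and the determinant formula for a rank-one update show that the right-hand side equals $\tr\Sigma-\phi(w)$, where
\[
\phi(w)=-\frac1\pi\int_0^\infty\log\Big(1-\sum_{j=1}^{2k}\frac{j^2w_j}{\xi^2+j^2}\Big)\,\mathrm d\xi .
\]
The functions $j^2/(\xi^2+j^2)$ are linearly independent. So $\phi$ is strictly convex on the simplex $\{w\ge0,\ \sum_jw_j\le1\}$. It is smooth in the interior.

Fix $\eta>0$ with $4k\eta^2<1$, and put $\bar w=(2\eta^2,\dots,2\eta^2)$. Then $\bar w$ is the unique minimizer of $\psi(w)=\phi(w)-\langle\nabla\phi(\bar w),w\rangle$ on the simplex.

Consider the vectors $v$ with arbitrary last coordinate whose blocks, padded with zeros, are
\begin{equation}\label{equ:blocks}
v_{I_{2i-1}}=(x_{i+1}+z,\ y_i),\qquad v_{I_{2i}}=(x_{i+1}-z,\ 2x_i,\ y_i),\qquad1\le i\le k .
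\end{equation}
Let $\Lcal$ be the subspace of those with $x_{k+1}=0$. Define the symmetric matrix $A$ by
\[
v^\T Av=\dist(v,\Lcal)^2-\langle\nabla\phi(\bar w),w\rangle .
\]
Since $\tr(X^\T AX)=\tr A-v^\T Av$,
\begin{equation}\label{equ:pca}
f(X)\ge-\tr A-\tr\Sigma+\dist(v,\Lcal)^2+\psi(w),
\end{equation}
with equality when $X^\T C\succeq0$.

Define $v(t)$ by \eqref{equ:blocks} with
\[
z=\eta,\qquad x_i=\eta\,t^{2^{i-1}}\quad(1\le i\le k+1),\qquad y_i=\sqrt{2\eta^2-(x_{i+1}+\eta)^2},
\]
and with last coordinate $\sqrt{1-4k\eta^2}$. Since $x_{i+1}z=x_i^2$, this is a unit vector with $w=\bar w$. Moreover, $\dist(v(t),\Lcal)=O(t^{2^k})$. The matrix $(I-v(t)v(t)^\T)C$ has full column rank because $\|v'(t)\|<1$. Its polar factor $X(t)$ is continuous and gives equality in \eqref{equ:pca}. Hence $X(0)\in\Scal$ and $f(X(t))-f^*=O(t^{2^{k+1}})$.

By \eqref{equ:pca}, every minimizer has $v\in\Lcal$ and $w=\bar w$. The equation $w_{2i-1}=w_{2i}$ reads $x_{i+1}z=x_i^2$, so $x_{k+1}=0$ forces $x_1=0$. Let $e$ be the coordinate vector with $\langle e,v\rangle=2x_1$ in \eqref{equ:blocks}. The Lipschitz function $\|(I-XX^\T)e\|=|\langle e,v\rangle|$ vanishes on $\Scal$ and equals $2\eta t$ at $X(t)$. So $X(t)$ is a valley of order $2^{k+1}$.

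If $d>r+1$, let $X_1$ be the first $r+1$ rows of $X$ and $X_2$ the remaining rows. Use the objective $f(X_1)+\Gamma\|X_2\|^2$, where $\Gamma$ exceeds the Lipschitz constant of $f$ on the unit ball of the spectral norm. By \eqref{equ:polar}, $X_1$ is within $\|X_2\|^2$ of $\St_{r+1,r}$. So all minimizers have $X_2=0$, and the valley persists. Finally, adding a multiple of the identity to $A$ changes $f$ by a constant on $\St_{d,r}$, so we may take $A\succeq0$.\qed

\end{document}
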